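\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\ensuremath{\mathbf{SO}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE \bf Global Complementary Filtering on \SO(3) with One or More Scalar Measurements Using Random Dither}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a complementary filter on $\SO(3)$ with no auxiliary estimation state can recover the attitude globally from any number of scalar measurements, including one. A random dither, weighted by the squared output error, is added to the constant-gain innovation. The angular velocity is assumed known, the sensing vectors bounded, and the motion and sensing vectors independent of the dither. For every choice of positive gains, the error is then globally exponentially stable in mean square if and only if the attitude is uniformly distinguishable from the measurements. In that case the filter is also robust to measurement errors, and it is almost globally asymptotically stable for almost every realization of the dither. The previous almost-global guarantee for a constant-gain scalar filter required three inertial vectors measured along a common body-frame direction. We further prove that no continuously differentiable time-invariant innovation is both locally exponentially stable and almost globally convergent for all uniformly distinguishable single-scalar data. Finally, a variant with random resets, tuned to known excitation constants, converges globally in mean square at a rate within a logarithmic factor of the worst-case local rate of the gradient filter.
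\end{abstract}

\section{Introduction}

The attitude of a rigid body is usually estimated by integrating gyroscope readings and correcting the result with observations of known inertial directions \cite{crassidis}. In its bias-free form, the complementary filter of \cite{mahony} does this with a constant gain and with the estimate in $\SO(3)$ as its only state. It is almost globally asymptotically stable when two non-collinear directions are measured, or one persistently exciting direction \cite{trumpf}. Global asymptotic stability is impossible for a continuous time-invariant vector field on $\SO(3)$ \cite{bhat}. For vector measurements, a necessary and sufficient observability condition and observers with auxiliary states are given in \cite{yi}.

Many sensors return only one projection of a vector. Examples are a single magnetometer axis, a coarse Sun sensor and a Doppler channel. Such a measurement confines the attitude to a surface instead of a curve. Several of these surfaces can meet, or almost meet, far from the true attitude, and a gradient filter can be trapped there.

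The scalar measurement model was introduced in \cite{alnahhal}, together with a Kalman filter that converges globally if an embedding of the problem in $\R^9$ is uniformly observable. The Riccati observer of \cite{melisbias} needs less excitation and estimates the gyroscope bias, but its guarantee is local. The closest work is that of Melis, Berkane, Mahony and Hamel \cite{melis}, who designed a constant-gain filter. Their main theorem gives almost-global asymptotic stability when at least three inertial vectors, uniformly spanning $\R^3$, are measured along common body-frame vectors whose inertial images are persistently exciting. These measurements determine the inertial images completely. For two scalars, \cite{melis} guarantees convergence under an additional alignment condition, and only from errors smaller than $\pi/2$.

In this work, the requirements on the number and arrangement of the sensors are removed, while the attitude estimate remains the only state driven by the data. We add to the gradient innovation one random term that vanishes with the output error. Theorem~\ref{thm:main} shows that, for arbitrary positive gains, the resulting filter is globally exponentially stable in mean square exactly when the attitude is uniformly distinguishable. This condition follows from the hypotheses of the main theorem of \cite{melis}, and it can hold for a single scalar even when the embedding in $\R^9$ is unobservable. Theorem~\ref{thm:no} shows that no continuously differentiable time-invariant innovation can achieve almost-global convergence with local exponential stability under the same condition. Theorem~\ref{thm:rate} gives an explicit global rate for a tuned variant with random resets.

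Noise that vanishes at the target is a known device. It is used for global optimization in \cite{wojtowytsch,engquist}, for quantum feedback in \cite{cardona}, and for stabilization on compact manifolds in \cite{elamvazhuthi}. We borrow the general plan of combining local stability with a positive probability of reaching the local basin. The difficulty specific to the present problem is that the cost varies arbitrarily with time and may vanish on a whole surface at every instant. The dither vanishes on that surface too, so the noise is degenerate away from the target.

\section{Preliminary Material}

\subsection{Notation}
We write $|x|$ for the Euclidean norm, $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms, $I$ for the identity matrix, and $e_1,e_2,e_3$ for the standard basis of $\R^3$. The eigenvalues of a symmetric matrix are $\lambda_1\le\lambda_2\le\lambda_3$. A matrix is Schur if its spectral radius is less than one. We set $[x]_\times y=x\times y$, and $\pi_u=I-uu^\top$ for $u$ in the unit sphere $\mathbb S^2$. A rotation $X=\exp(\theta[u]_\times)$, $\theta\in[0,\pi]$, satisfies
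\begin{equation}\label{eq:rot}
\begin{gathered}
\|X-I\|^2=\tr(I-X)=4\sin^2(\theta/2),\\
(X-I)^\top(X-I)=(X-I)(X-I)^\top=\|X-I\|^2\pi_u .
\end{gathered}
\end{equation}
An equilibrium is almost globally asymptotically stable if it is stable and attracts every initial condition outside a set of Haar measure zero.

\subsection{System equations and measurements}\label{sec:system}
The attitude $R\in\SO(3)$ obeys $\dot R=R[\Omega]_\times$, where the angular velocity $\Omega$ is known and locally integrable. There are $m\ge1$ scalar outputs
\begin{equation}\label{eq:output}
y_i=a_i^\top R^\top b_i,\qquad i=1,\dots,m .
\end{equation}
The body-frame vectors $a_i(t)$ and the inertial vectors $b_i(t)$ are known, measurable and bounded. They may repeat, jump or vanish. After a constant rescaling we may assume
\begin{equation}\label{eq:norm}
\textstyle\sum_{i=1}^m|a_i(t)|^2|b_i(t)|^2\le1 .
\end{equation}
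All these signals are deterministic. In particular, they do not depend on the random numbers used by the filter.

For $X\in\SO(3)$, the trajectory $XR(t)$ has the same angular velocity as $R(t)$. Its output differs from $y$ by the vector $h_t(X)\in\R^m$ with entries $b_i^\top(X-I)Ra_i$. By \eqref{eq:norm},
\begin{equation}\label{eq:lip}
h_t(I)=0,\qquad |h_t(X)-h_t(X')|\le\|X-X'\| .
\end{equation}

\begin{definition}\label{def:ud}
The attitude is \emph{uniformly distinguishable} if there are $\delta,\mu>0$ such that
\begin{equation}\label{eq:ud}
\frac1\delta\int_t^{t+\delta}|h_s(X)|^2\,ds\ \ge\ \mu\|X-I\|^2
\end{equation}
for all $t\ge0$ and all $X\in\SO(3)$.
\end{definition}

By \eqref{eq:lip}, $\mu\le1$. The window can be enlarged to any $\delta'>\delta$ if $\mu$ is replaced by $\mu\delta/\delta'$.

\section{Main results}

As in \cite{melis}, the observer has the form
\begin{equation}\label{eq:obs}
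\dot{\hat R}=\hat R[\Omega]_\times+[\Delta]_\times\hat R,
\end{equation}
with output errors $\tilde y_i=a_i^\top\hat R^\top b_i-y_i$. We choose
\begin{equation}\label{eq:innov}
\Delta=kG+|\tilde y|^2w(t),\qquad
G:=\sum_{i=1}^m\tilde y_i\,[b_i]_\times\hat Ra_i ,
\end{equation}
where $k>0$. The dither $w$ is a train of random pulses:
\begin{equation}\label{eq:dither}
w(t)=\begin{cases}
w_j, & jT\le t<jT+\tau_j,\\
0, & jT+\tau_j\le t<(j+1)T.
\end{cases}
\end{equation}
Here $T>0$, the amplitudes $w_j$ have law $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, the widths $\tau_j$ are uniform on $[0,T]$, and all of them are independent. For each realization, \eqref{eq:obs} is an ordinary differential equation on $\SO(3)$.

The term $G$ is the gradient innovation \cite{lageman} of the cost $|\tilde y|^2/2$. When all inertial vectors are measured along common body-frame vectors, a linear transformation of the outputs replaces both families by orthonormal bases of their spans. After this transformation, $G$ is the innovation of \cite{melis} up to a constant factor. The dither term is quadratic in $\tilde y$, so it leaves the linearization at the true attitude unchanged.

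\subsection{Stability Analysis}
Let $\tilde R=\hat RR^\top$ and $V=\tr(I-\tilde R)=\|\tilde R-I\|^2\in[0,4]$. Then
\begin{equation}\label{eq:err}
\dot{\tilde R}=[\Delta]_\times\tilde R,\qquad
\tilde y=h_t(\tilde R),\qquad |G|\le|\tilde y|\le\sqrt V .
\end{equation}

\begin{theorem}[One or more scalar measurements]\label{thm:main}
Consider the system of Section~\ref{sec:system} and the filter \eqref{eq:obs}--\eqref{eq:dither} with arbitrary $k,\sigma,T>0$. The following statements are equivalent.

(i) The attitude is uniformly distinguishable.

(ii) There are $C,\lambda>0$ such that, for all $t\ge t_0\ge0$ and every $\tilde R(t_0)\in\SO(3)$,
\[
\E V(t)\le Ce^{-\lambda(t-t_0)}V(t_0).
\]

(iii) There are $C,\lambda>0$ with the following property. Let the filter receive $y+d_y$ and $\Omega+d_\Omega$, where $d=(d_y,d_\Omega)$ is deterministic and locally square integrable, with $|d_y|\le2$. Then, for all $t\ge t_0\ge0$ and every $\tilde R(t_0)\in\SO(3)$,
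\[
\E V(t)\le Ce^{-\lambda(t-t_0)}V(t_0)
+C\!\int_{t_0}^t\! e^{-\lambda(t-s)}|d(s)|^2ds .
\]

Under (i), the constants can be chosen to depend only on $\delta,\mu,k,\sigma,T$. Moreover, when $d=0$, each initial error converges exponentially to $I$ with probability one. For almost every realization of $w$, the equilibrium $\tilde R=I$ of \eqref{eq:err} is almost globally asymptotically stable and locally exponentially stable, with local constants that depend on the realization and the initial time.
\end{theorem}

The proof uses two deterministic lemmas, in which $w$ is any locally bounded measurable input. Both assume \eqref{eq:ud} and use the constants
\begin{equation}\label{eq:gamma}
\gamma:=\frac{k\delta\mu}{(1+k\delta)^2}\le\frac14,\qquad
r:=\frac{\sqrt\mu}{4(1+k\delta)}\le\frac14 .
\end{equation}

\begin{lemma}[One window]\label{lem:local}
Consider a solution of \eqref{eq:err} on $[t,t+\delta]$. Put $Y^2=\int_t^{t+\delta}|\tilde y|^2ds$, and suppose that $|w|\le W$ on $[t,t+\delta)$.

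(a) If $W=0$, then $kY^2\ge\gamma V(t)$, and $V\le e^{k\delta/2}V(t)$ on the window.

(b) If $V(t)\le r^2$ and $W\sqrt{V(t)}\le k/8$, then $kY^2\ge\gamma V(t)$, $V\le\frac98V(t)$ on the window, and
\[
V(t+\delta)\le V(t)-\tfrac k2Y^2\le(1-\tfrac\gamma2)V(t).
\]
\end{lemma}

\begin{lemma}[Steering by one pulse]\label{lem:steer}
For $0<\varepsilon\le r$, set
\[
\ell=\Big\lceil\frac{8}{\varepsilon\sqrt\mu}\Big\rceil,\quad
L=\ell\delta,\quad
N=\frac{\pi}{\varepsilon^2}\max\Big\{k^2L,\frac4{\mu\delta}\Big\}.
\]
Let $t_0\ge0$ and $\tilde R(t_0)=\exp(\theta_0[u]_\times)$ with $\theta_0\in[0,\pi]$, $u\in\mathbb S^2$. There is $t_1\in[t_0,t_0+L]$ such that the input $\bar w$, equal to $-Nu$ on $[t_0,t_1)$ and to zero afterwards, gives $V(t)\le\frac98\varepsilon^2$ for all $t\ge t_1$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:local} and~\ref{app:steer}. We also need a comparison estimate. By \eqref{eq:norm} and \eqref{eq:lip}, $\Delta$ is bounded by $2k+4|w|$, and its Lipschitz constant in $\tilde R$ is at most $3k+4|w|$. Let $X$ solve \eqref{eq:err}, and let $X'$ solve it with $\Delta$ replaced by $\Delta+\xi(t)$. Gr\"onwall's inequality gives
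\begin{equation}\label{eq:gron}
\|X(t)-X'(t)\|\le\Gamma_{s,t}\Big(\|X(s)-X'(s)\|+\int_s^t|\xi|\Big),
\end{equation}
where $\Gamma_{s,t}=\exp\int_s^t(5k+8|w|)$. For the dither \eqref{eq:dither}, all moments of $\Gamma_{s,t}$ and of $\sup_{[s,t]}|w|$ are bounded uniformly over intervals of bounded length.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}.}
\emph{(i) implies (ii).} Enlarge $\delta$ to a multiple of $T$. Write $V_n=V(n\delta)$ for $n\delta\ge t_0$. Let $W_n$ be the supremum of $|w|$ on $[n\delta,(n+1)\delta)$, and let $\E_n$ denote expectation conditional on the pulses before time $n\delta$. The $W_n$ are independent and identically distributed. Choose $v\in(0,r^2]$ with $4(8/k)^4\,\E[W_0^4]\,v\le\gamma/4$.

Suppose first that $V_n\le v$. By Markov's inequality, the event $W_n\sqrt{V_n}>k/8$ has conditional probability at most $(8/k)^4\E[W_0^4]V_n^2$. On this event use $V_{n+1}\le4$, and off it use Lemma~\ref{lem:local}(b). This gives
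\begin{equation}\label{eq:near}
\E_nV_{n+1}\le(1-\gamma/4)V_n\qquad\text{if }V_n\le v .
\end{equation}

Next fix any value of $\tilde R(n\delta)$, and apply Lemma~\ref{lem:steer} from time $n\delta$ with $\varepsilon=\sqrt v/4$. On each of the $L/T$ slots of length $T$ that follow, $\bar w$ is a pulse of amplitude $-Nu$ and of some width $\bar\tau_j\in[0,T]$. For $\eta>0$, consider the event that
\[
|w_j+Nu|\le\eta,\qquad|\tau_j-\bar\tau_j|\le\eta
\]
on all these slots. Its probability is at least some $p>0$ that does not depend on $n$, $u$ or the $\bar\tau_j$. On this event, $\int|w-\bar w|\le\eta(T+N)L/T$ over the $L/T$ slots. Apply \eqref{eq:gron} with nominal input $\bar w$ and $\xi=|\tilde y|^2(w-\bar w)$. The actual and the steered solutions differ at time $(n+\ell)\delta$ by at most
\[
4e^{(5k+8N)L}\,\eta(T+N)L/T .
\]
Fix $\eta$ so that this is at most $\varepsilon/2$. Then $V_{n+\ell}\le4\varepsilon^2=v/4$ with conditional probability at least $p$.

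Put $U_n=\min\{V_n,v\}$. By \eqref{eq:near} and the bound $U_{n+1}\le v$, the sequence $U_n$ is a supermartingale. If $V_n\le v$, then \eqref{eq:near} gives $\E_nU_{n+\ell}\le(1-\gamma/4)U_n$. If $V_n>v$, the previous paragraph gives $\E_nU_{n+\ell}\le(1-3p/4)U_n$. Since $U_n\le V_n\le4U_n/v$, the estimate in (ii) holds between sampling times. For the incomplete windows at both ends, use \eqref{eq:gron} with $X'\equiv I$ and the independence of pulses in different windows.

\emph{(ii) implies (iii).} The measurement errors add to $\Delta$ in \eqref{eq:err} the term
\[
\xi=\hat Rd_\Omega-k\sum_id_{y,i}[b_i]_\times\hat Ra_i
+\big(|\tilde y-d_y|^2-|\tilde y|^2\big)w,
\]
which satisfies $|\xi|\le(1+k+6|w|)|d|$. Choose a multiple $L'$ of $T$ with $Ce^{-\lambda L'}\le1/4$. Let $s$ be $t_0$ or a later multiple of $T$, so that $\tilde R(s)$ is independent of the dither after time $s$. Compare the perturbed solution with the unperturbed one that starts from $\tilde R(s)$. By (ii), \eqref{eq:gron} and the Cauchy--Schwarz inequality,
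\[
\E V(t)\le2Ce^{-\lambda(t-s)}\E V(s)+C_1\int_s^t|d|^2
\]
for $s\le t\le s+L'$, where $C_1$ depends only on $L',k,\sigma,T$. The first coefficient is at most $1/2$ when $t=s+L'$. Iterating along the multiples of $L'$ gives (iii), with new constants.

\emph{(iii) implies (i).} Fix $X\in\SO(3)$ and take $d_y(t)=h_t(X)$, $d_\Omega=0$, $\tilde R(t_0)=X$. The filter receives the exact outputs of the trajectory $XR$, so $\tilde R\equiv X$. Choose $\delta$ with $Ce^{-\lambda\delta}\le1/2$. Then (iii) gives $\|X-I\|^2\le2C\int_{t_0}^{t_0+\delta}|h_s(X)|^2ds$, which is \eqref{eq:ud}.

\emph{Pathwise statements.} Return to the notation of the first part. For each initial condition, (ii) shows that $\sum_ne^{\lambda n\delta/2}V_n$ has finite expectation, so it is finite almost surely. Also $W_n/n\to0$ almost surely, so by \eqref{eq:gron} the growth of $V$ within the $n$th window is at most $e^{o(n)}$. Hence $V(t)\to0$ exponentially with probability one. By Fubini's theorem, for almost every realization this happens for almost every $\tilde R(0)$.

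Almost surely there is a finite $M>0$ with $W_n\le M(1-\gamma/2)^{-n/2}$ for all $n$. Suppose that $\sqrt{V_0}\le\min\{r,k/(8M)\}$. By induction, Lemma~\ref{lem:local}(b) applies on every window, and $V\le\frac98(1-\gamma/2)^nV_0$ on the $n$th one. This is local exponential stability. Other initial times are covered because the flow maps are bi-Lipschitz and fix $I$.\hfill$\blacksquare$

\begin{remark}
The hypotheses of \cite[Theorem~1]{melis} imply (i). There, the vectors $b_i$ satisfy $\sum_ib_ib_i^\top\succeq\mu_SI$ and are measured along the columns of a bounded matrix $\Lambda$. The average $M$ of $R\Lambda\Lambda^\top R^\top$ over every window satisfies $\lambda_2(M)\ge\mu_0>0$. Before the rescaling \eqref{eq:norm}, the left side of \eqref{eq:ud} is therefore at least
\[
\mu_S\|X-I\|^2\tr(\pi_uM)\ge\mu_S\mu_0\|X-I\|^2 ,
\]
by \eqref{eq:rot}. The continuity and constant-rank assumptions of \cite{melis} are not needed. The conclusion of \cite{melis} is deterministic, whereas the present one is probabilistic.

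Note also that the proof that (iii) implies (i) applies to any observer that follows a trajectory exactly when it is initialized on it and receives its outputs. Additional states therefore cannot give (iii) under a weaker condition.
\end{remark}

\begin{example}[A single scalar]
Let $R(t)=\exp(t[e_3]_\times)$, $a=(\sqrt2,0,1)^\top/\sqrt3$ and $b(t)=(\cos2t,\sin2t,0)^\top$. This describes one oblique sensor axis on a spinning body in a field that rotates in a plane. The matrix $bb^\top$ has mean $\pi_{e_3}/2$ and contains only the frequencies $0$ and $4$. The matrix $Raa^\top R^\top$ has mean $I/3$ and contains only the frequencies $0$, $1$ and $2$. The mean of $|h_t(X)|^2$ over a period is thus
\[
\tfrac16\|\pi_{e_3}(X-I)\|_F^2
=\tfrac16\|X-I\|^2\tr(\pi_{e_3}\pi_u)\ge\tfrac16\|X-I\|^2 .
\]
Theorem~\ref{thm:main} applies with $\delta=2\pi$ and $\mu=1/6$. The linear embedding in $\R^9$ is unobservable, since $(I+e_3x^\top)R$ has the same kinematics and output as $R$ for every $x\in\R^3$.
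\end{example}

\begin{example}[Two-satellite Doppler measurements]
Let two constant non-collinear vectors $b_1,b_2$, with unit normal $\nu$, be measured along a common vector $a(t)$. Put $q=Ra$. In \cite[Example~2]{melis}, $q$ is the inertial velocity. Up to positive constant factors, $|h_t(X)|$ is bounded above and below by $|\pi_\nu(X-I)q|$. We claim that (i) holds if and only if
\begin{equation}\label{eq:spe}
\frac1\delta\int_t^{t+\delta}qq^\top ds\succeq\mu_0I
\quad\text{for all }t\ge0
\end{equation}
for some $\delta,\mu_0>0$. Sufficiency follows from \eqref{eq:rot} and $\tr(\pi_\nu\pi_u)\ge1$. For necessity, take a unit vector $x\ne\pm\nu$ and $X=(I-2\nu\nu^\top)(I-2xx^\top)$. Then $\|X-I\|=2|\pi_\nu x|$ and $|\pi_\nu(X-I)q|=\|X-I\|\,|x^\top q|$. This proves \eqref{eq:spe} in the direction $x$, and in the directions $\pm\nu$ by continuity. Under \eqref{eq:spe}, convergence is thus global, with no alignment condition.

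The filter of \cite{melis} does not have this property. In \cite[Example~2]{melis}, $\nu=e_2$ and $q$ is a multiple of $(\cos\psi,\sin\psi,0)^\top$, where $\psi=-\pi/2+\psi_0\sin\omega t$ and $0<\psi_0<\pi/6$. It is shown there, by \cite[Lemma~1]{melis}, that the true attitude is asymptotically stable. With $X=\operatorname{diag}(1,-1,-1)$, the trajectory $XR$ has the same outputs and satisfies the same hypotheses. Hence $\tilde R=X$ is asymptotically stable too, and some iterate of the period map sends a small closed ball around $X$ into its interior. This persists when $\eta\cos(\omega t)e_3$ is added to $q$, for small $\eta>0$. The three components of $q$ are then linearly independent, so \eqref{eq:spe} holds, but no error starting in the ball converges to $I$.
\end{example}

\subsection{Time-invariant innovations}
The next result shows that the loss of almost-global convergence is not peculiar to gradient innovations. Take $m=1$ and $\Omega=0$. Let $\mathcal D$ be the set of smooth periodic signals $(a,b):\R\to\mathbb S^2\times\mathbb S^2$ for which the matrices $b(t)a(t)^\top$ span $\R^{3\times3}$. With any constant attitude, such a signal satisfies \eqref{eq:ud}. It even makes the embedding in $\R^9$ uniformly observable.

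\begin{theorem}[No time-invariant filter]\label{thm:no}
Let $\Delta=\Delta(\hat R,a,b,y)$ be any continuously differentiable function. There are a constant attitude $R$ and a signal $(a,b)\in\mathcal D$ for which $\hat R=R$ is not a locally exponentially stable equilibrium of \eqref{eq:obs} attracting almost every initial condition.
\end{theorem}

The proof is given in Appendix~\ref{app:no}. Together, Theorems~\ref{thm:main} and~\ref{thm:no} show that the dither achieves what no redesign of a smooth time-invariant innovation can.

\subsection{An explicit rate with random resets}
The rate obtained in the proof of Theorem~\ref{thm:main} is very conservative. When $\delta$ and $\mu$ are known, replacing the pulses by resets gives a rate of nearly the same order as the local one.

Let $Q,\hat Q\in\R^4$ be unit quaternions representing $R,\hat R$. Fix a channel $i$ with $a_i,b_i\ne0$, and regard $a=a_i/|a_i|$ and $b=b_i/|b_i|$ as pure quaternions. The linear map $\mathcal M:Z\mapsto-bZa$ is an orthogonal involution of $\R^4$ with zero trace, and $Q^\top\mathcal MQ=b^\top Ra$. Hence $P_\pm=(I\pm\mathcal M)/2$ are complementary orthogonal projectors of rank two, and the measurement determines
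\[
\rho_\pm:=|P_\pm Q|=\sqrt{\tfrac12\big(1\pm y_i/(|a_i||b_i|)\big)} .
\]
Set
\begin{equation}\label{eq:tuning}
r_0=\frac{\sqrt\mu}8,\qquad
\kappa=\frac{k}{4r_0^2},\qquad
J=1+\Big\lceil\log_2\frac2{r_0}\Big\rceil .
\end{equation}
Between resets the filter follows \eqref{eq:obs} with $\Delta=kG$. Channel $i$ triggers a reset with intensity $\kappa\tilde y_i^2$. The total intensity is at most $4\kappa$, so this can be realized by thinning a Poisson clock. At a reset, draw $j$ uniformly from $\{0,\dots,J-1\}$, draw $Z$ uniformly from the ball of radius $3\cdot2^jr_0$ around $\hat Q$ in $\R^4$, and set
\begin{equation}\label{eq:reset}
\hat Q^{\rm new}=\rho_+\frac{P_+Z}{|P_+Z|}+\rho_-\frac{P_-Z}{|P_-Z|}.
\end{equation}
This is a kick of random scale followed by the modulus projection familiar from phase retrieval \cite{fienup}. The law of the new attitude does not depend on the sign of $\hat Q$.

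\begin{theorem}[Global rate]\label{thm:rate}
Suppose that \eqref{eq:ud} holds, that the measurements are exact, and that $0<k\le1/\delta$. There is an absolute constant $c>0$ such that the filter with resets \eqref{eq:tuning}--\eqref{eq:reset} satisfies
\[
\E V(t)\le\frac{1024}{\mu}\exp\Big(-\frac{c\,k\mu}{J}(t-t_0)\Big)V(t_0)
\]
for all $t\ge t_0\ge0$ and every $\tilde R(t_0)\in\SO(3)$.
\end{theorem}

The proof is given in Appendix~\ref{app:rate}.

\begin{remark}
The order $k\mu$ is the best that the gradient filter $\Delta=kG$ can guarantee, even locally. For $\mu\le2/9$, take the nine channels $(a,b)=(\sqrt{\mu/2}\,e_j,e_l)$. Then \eqref{eq:ud} holds with equality, and \eqref{eq:trG} below gives $\dot V=-2k\mu V(1-V/4)$. Since $J=O(\log(2/\mu))$, the global rate in Theorem~\ref{thm:rate} is within a logarithmic factor of this local rate. The constant $c$ obtained below is small and has not been optimized.
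\end{remark}

\section{Conclusion}
A constant-gain complementary filter with random dither is globally exponentially stable in mean square exactly when the scalar measurements distinguish the attitude uniformly (Theorem~\ref{thm:main}). Neither three measurements nor a common sensing direction is required. No continuously differentiable time-invariant innovation is locally exponentially stable and almost globally convergent on the same class of data (Theorem~\ref{thm:no}). With known excitation constants, random resets give a global rate of order $k\mu/\log(2/\mu)$ (Theorem~\ref{thm:rate}).

The analysis assumes that the motion does not depend on the dither, so it does not cover feedback through the estimate. A gyroscope bias is treated as a disturbance and is not estimated. Theorem~\ref{thm:no} does not address deterministic innovations that are discontinuous or depend explicitly on time. The results are theoretical, and practical transients remain to be evaluated.

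\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
Suppose first that $|\Delta|\le\sqrt2k|\tilde y|$ on the window. Then $\|\tilde R(s)-\tilde R(t)\|\le\sqrt2k\sqrt{s-t}\,Y$. By \eqref{eq:ud}, \eqref{eq:lip} and the triangle inequality in $L^2$,
\[
\sqrt{\mu\delta V(t)}\le\Big(\int_t^{t+\delta}|h_s(\tilde R(t))|^2ds\Big)^{1/2}\le(1+k\delta)Y ,
\]
that is,
\begin{equation}\label{eq:Y}
kY^2\ge\gamma V(t).
\end{equation}

The identity $[x\times y]_\times=yx^\top-xy^\top$ gives
\begin{equation}\label{eq:trG}
\tr([G]_\times\tilde R)=\sum_i\tilde y_i\,b_i^\top(\tilde R^2-I)Ra_i .
\end{equation}
Since $\tilde R^2-I=2(\tilde R-I)+(\tilde R-I)^2$, the right side is at least $2|\tilde y|^2-|\tilde y|V$. Also $|\tr([w]_\times\tilde R)|\le2\sqrt V|w|$. Hence $\dot V=-\tr([\Delta]_\times\tilde R)$ satisfies
\begin{equation}\label{eq:Vdot}
\dot V\le-2\big(k-\sqrt V|w|\big)|\tilde y|^2+k|\tilde y|V .
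\end{equation}

If $w=0$, then $|\Delta|\le k|\tilde y|$, so \eqref{eq:Y} holds. Moreover, \eqref{eq:Vdot} gives $\dot V\le kV^2/8\le kV/2$. This proves (a).

For (b) we may assume $V(t)>0$. As long as $V\le4V(t)$, we have $\sqrt V|w|\le k/4$. Then $|\Delta|\le\frac54k|\tilde y|$, and
\[
\dot V\le-k|\tilde y|^2+\frac k2V^2\le-k|\tilde y|^2+\frac{\gamma}{2\delta}V(t),
\]
because $8kr^2=\gamma/(2\delta)$. It follows that $V\le(1+\gamma/2)V(t)\le\frac98V(t)$. The level $4V(t)$ is therefore never reached, and these inequalities hold on the whole window. In particular \eqref{eq:Y} holds, and integration gives
\[
V(t+\delta)\le V(t)-kY^2+\tfrac\gamma2V(t)\le V(t)-\tfrac k2Y^2 .
\]
A further use of \eqref{eq:Y} completes the proof.

\subsection{Proof of Lemma~\ref{lem:steer}}\label{app:steer}
It suffices to show that, with $w\equiv-Nu$, one has $V(t_1)\le\varepsilon^2$ for some $t_1\in[t_0,t_0+L]$. The claim then follows by applying Lemma~\ref{lem:local}(b) with $W=0$ on successive windows from $t_1$.

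Suppose instead that $V>\varepsilon^2$ on $[t_0,t_0+L]$. Put $\phi(t)=N\int_{t_0}^t|\tilde y|^2ds$. The dither cancels in the derivative
\[
\frac d{dt}\big(\exp(\phi[u]_\times)\tilde R\big)=k\exp(\phi[u]_\times)[G]_\times\tilde R .
\]
Therefore, as long as $\phi\le\pi$,
\[
\big\|\tilde R-\exp((\theta_0-\phi)[u]_\times)\big\|
\le k\int_{t_0}^t|\tilde y|\le k\sqrt{\frac{L\pi}N}\le\varepsilon .
\]
Thus $\phi$ cannot reach $\theta_0$, and $\phi<\pi$ throughout. Consequently
\[
\int_{t_0}^{t_0+L}|\tilde y|^2\le\frac\pi N,\qquad
\int_{t_0}^{t_0+L}|\Delta|\le\varepsilon+\pi\le4 .
\]
On one of the $\ell$ consecutive windows, say $[t,t+\delta]$, the error then stays within distance $4/\ell$ of $\tilde R(t)$. By \eqref{eq:ud} and \eqref{eq:lip},
\begin{align*}
\varepsilon\sqrt{\mu\delta}
&<\Big(\int_t^{t+\delta}|h_s(\tilde R(t))|^2ds\Big)^{1/2}\\
&\le\sqrt{\frac\pi N}+\frac{4\sqrt\delta}\ell\le\varepsilon\sqrt{\mu\delta},
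\end{align*}
which is a contradiction.

\subsection{Proof of Theorem~\ref{thm:no}}\label{app:no}
Suppose that $\hat R=R$ is a locally exponentially stable equilibrium attracting almost every initial condition, for every constant $R$ and every signal in $\mathcal D$. We find three measurements that make an attitude locally attractive although they do not determine it.

Write $z=(a,b)$. The matrices $ba^\top$ span $\R^{3\times3}$ when $z$ ranges over any nonempty open subset of $\mathbb S^2\times\mathbb S^2$. So every neighborhood of a point contains a loop in $\mathcal D$ through that point. Also, every piecewise constant periodic signal is an $L^1$ limit of signals in $\mathcal D$ with the same period: smooth the jumps and insert a short loop.

\emph{Linearization.} Every true attitude is an equilibrium, so $\Delta(X,a,b,b^\top Xa)=0$ for all $X,a,b$. Take $R=I$ and coordinates $\hat R=\exp([x]_\times)$. The linearized observer is $\dot x=-A_{z(t)}x$, with $A_z$ continuous in $z$. If $c_z:=a\times b\ne0$, the innovation vanishes on the surface $b^\top\hat Ra=b^\top a$, whose normal at $x=0$ is $c_z$. Hence $A_z=g_zc_z^\top$, with $g_z$ continuous on $\{c_z\ne0\}$. By exponential stability, the monodromy matrix of every signal in $\mathcal D$ is Schur.

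\emph{Choice of three measurements.} By Liouville's formula, $\tr A_z=c_z^\top g_z>0$ at some $z$ with $c_z\ne0$. So there is a nonempty open set $\mathcal U$ with $c_z^\top g_{z'}>0$ for all $z,z'\in\mathcal U$. Neither $g_z$ nor $c_z$ can stay in a proper subspace on a nonempty open subset of $\mathcal U$. Otherwise a loop in that subset would have a monodromy matrix with eigenvalue one. We can therefore choose $z_1,z_2,z_3\in\mathcal U$ successively so that the corresponding $g_1,g_2,g_3$ and $c_1,c_2,c_3$ are both bases of $\R^3$. Put $A_i=g_ic_i^\top$. The sum $A=A_1+A_2+A_3$ is invertible.

\emph{These measurements are stabilizing.} Let $\mathcal G$ be the semigroup generated by the matrices $e^{-tA_i}$, $t\ge0$. Its elements are monodromy matrices of piecewise constant signals. By approximation they have spectral radius at most one, and so trace at most $3$ in modulus. The linear span of $\mathcal G$ is an algebra containing each $A_i$. It thus contains $A_iA_j=(c_i^\top g_j)g_ic_j^\top$, and equals $\R^{3\times3}$.

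We now use a classical trace argument (see \cite{radjavi}). Choose a basis $B_1,\dots,B_9$ of $\R^{3\times3}$ inside $\mathcal G$. Every $B\in\mathcal G$ satisfies $|\tr(BB_l)|\le3$ for all $l$, so $\mathcal G$ is bounded. Its closed convex hull is again a bounded semigroup, so the elements of the hull have spectral radius at most one. The hull contains
\[
\lim_{t\to\infty}e^{-tA_i}=I-A_i/\tr A_i ,
\]
and hence the convex combination $I-A/\tr A$. Every eigenvalue $\zeta$ of $A$ therefore satisfies $|1-\zeta/\tr A|\le1$. Since $\zeta\ne0$, its real part is positive. Thus
\[
e^{-\tau A_3}e^{-\tau A_2}e^{-\tau A_1}=I-\tau A+O(\tau^2)
\]
is Schur for small $\tau>0$. Fix such a $\tau$, and let $z^*$ be the periodic signal that takes the values $z_1,z_2,z_3$ in turn, each for a time $\tau$.

\emph{These measurements are ambiguous.} Let $H:\SO(3)\to\R^3$ collect the three outputs. Its differential at $I$ has rows $c_i^\top$ and is invertible. The map $H$ is not onto, so its degree modulo two is zero and every regular value has an even number of preimages \cite{milnor}. Hence $I$ is not the only preimage of $H(I)$, and there is $R^*\ne I$ with $H(R^*)=H(I)$.

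Now let $R^*$ be the true attitude. Under $z^*$, the observer receives the same data as for $R=I$. Its period map therefore fixes $I$ with a Schur Jacobian. It maps a small compact neighborhood $\mathcal B$ of $I$, with $R^*\notin\mathcal B$, into the interior of $\mathcal B$. By Gr\"onwall's inequality, the period map still sends $\mathcal B$ into itself for any signal in $\mathcal D$ of the same period that is sufficiently close to $z^*$ in $L^1$. For such a signal, no estimate starting in $\mathcal B$ converges to $R^*$. This is a contradiction.

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Put $v=r_0^2=\mu/64$ and $U=\min\{V,v\}$. Since $k\delta\le1$, we have $v\le r^2$ and $\gamma\ge k\delta\mu/4$. Also $\kappa v=k/4$.

\emph{One reset.} We show that a reset by any channel, from an error $V$, satisfies
\begin{equation}\label{eq:hit}
\mathbb P\big(V^{\rm new}\le v/4\big)\ge\frac{c_0\,v}{J\max\{V,v\}},\qquad c_0=\frac1{14400}.
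\end{equation}
By \eqref{eq:rot}, $\sqrt V\le2|\hat Q-Q|$ for any quaternion representatives, and their signs can be chosen so that $|\hat Q-Q|\le\sqrt V$. With probability at least $1/J$, the scale $\varrho=2^jr_0$ satisfies $\max\{V,v\}\le\varrho^2\le4\max\{V,v\}$. Condition on such a scale.

Identify the ranges of $P_\pm$ isometrically with $\mathbb C$ so that $Q=(\rho_+,\rho_-)$. With $\varepsilon=r_0/6$, consider the box of points $Z=(Z_+,Z_-)$ given by
\[
\rho_\pm<\operatorname{Re}Z_\pm<\rho_\pm+\varrho,\qquad|\operatorname{Im}Z_\pm|<\varepsilon .
\]
It lies within $2\varrho$ of $Q$, and so within $3\varrho$ of $\hat Q$. Its volume is $4\varrho^2\varepsilon^2$, while the ball has volume $81\pi^2\varrho^4/2\le400\varrho^4$. So $Z$ falls in the box with probability at least $\varepsilon^2/(100\varrho^2)\ge c_0v/\max\{V,v\}$. In the box, $\rho_\pm|\arg Z_\pm|\le\varepsilon$. Hence $|\hat Q^{\rm new}-Q|\le\sqrt2\varepsilon$ and $V^{\rm new}\le8\varepsilon^2\le v/4$. This proves \eqref{eq:hit}.

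\emph{One window.} Fix the state at time $t$, and let $Y^2$ be the integral in Lemma~\ref{lem:local} along the solution without resets. The probability of at least one reset in $[t,t+\delta]$ is $1-e^{-\kappa Y^2}\le\kappa Y^2$.

Suppose that $V(t)\le v$. Lemma~\ref{lem:local}(b) gives
\[
\E U(t+\delta)\le V(t)-\tfrac k2Y^2+\kappa vY^2\le(1-\tfrac\gamma4)U(t).
\]
It also gives $kY^2\le2V(t)$, which has two consequences. First, for $s$ in the window,
\begin{equation}\label{eq:between}
\E U(s)\le\tfrac98V(t)+\tfrac k4Y^2\le2U(t).
\end{equation}
Second, if $V(t)\le v/4$, then with probability at least $7/8$ no reset occurs and $V\le v/2$ on the whole window.

Suppose now that $V(t)>v$. The bound $\E U(s)\le2U(t)$ is then trivial. By Lemma~\ref{lem:local}(a), $\kappa Y^2\ge x:=4k\delta V(t)$. Since $x\le16$, a reset occurs in the window with probability at least $x/(1+x)\ge x/17$. By the same lemma, $V\le2V(t)$ just before the first reset. Apply \eqref{eq:hit} at that reset, and then the second consequence above from the time of the reset. We obtain $V(t+\delta)\le v/2$ with probability at least
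\[
\frac{4k\delta V(t)}{17}\cdot\frac{c_0v}{2JV(t)}\cdot\frac78\ \ge\ \frac{c_0k\delta v}{10J}.
\]

In both cases $\E U(t+\delta)\le(1-\beta)U(t)$, where
\[
\beta=\frac{c\,k\delta\mu}J,\qquad c=\frac{c_0}{1280}.
\]
The filter is a Markov process, so this inequality can be iterated over the windows starting at $t_0$. Using \eqref{eq:between} on the last window and $U\le V\le4U/v$, we get
\[
\E V(t)\le\frac{8e^\beta}{v}\,e^{-\beta(t-t_0)/\delta}\,V(t_0).
\]
Since $e^\beta\le2$ and $v=\mu/64$, the theorem follows.

\begin{thebibliography}{99}

\bibitem{crassidis} J.~L. Crassidis, F.~L. Markley, and Y.~Cheng, ``Survey of nonlinear attitude estimation methods,'' \emph{J. Guid. Control Dyn.}, vol.~30, no.~1, 2007.

\bibitem{mahony} R.~Mahony, T.~Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~5, 2008.

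\bibitem{trumpf} J.~Trumpf, R.~Mahony, T.~Hamel, and C.~Lageman, ``Analysis of non-linear attitude observers for time-varying reference measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~11, 2012.

\bibitem{bhat} S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Syst. Control Lett.}, vol.~39, no.~1, 2000.

\bibitem{yi} B.~Yi, L.~Wang, and I.~R. Manchester, ``Attitude estimation from vector measurements: Necessary and sufficient conditions and convergent observer design,'' arXiv:2206.13058, 2022.

\bibitem{alnahhal} H.~Alnahhal, S.~Benahmed, S.~Berkane, and T.~Hamel, ``Attitude estimation using scalar measurements,'' \emph{IEEE Control Syst. Lett.}, 2025.

\bibitem{melisbias} A.~Melis, T.~Bouazza, H.~Alnahhal, S.~Benahmed, S.~Berkane, and T.~Hamel, ``Scalar-measurement attitude estimation on SO(3) with bias compensation,'' arXiv:2603.02478, 2026.

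\bibitem{melis} A.~Melis, S.~Berkane, R.~Mahony, and T.~Hamel, ``Complementary filtering on SO(3) for attitude estimation with scalar measurements,'' arXiv:2604.08099, 2026.

\bibitem{wojtowytsch} S.~Wojtowytsch, ``Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis,'' arXiv:2105.01650, 2021.

\bibitem{engquist} B.~Engquist, K.~Ren, and Y.~Yang, ``An algebraically converging stochastic gradient descent algorithm for global optimization,'' arXiv:2204.05923, 2022.

\bibitem{cardona} G.~Cardona, A.~Sarlette, and P.~Rouchon, ``Exponential stabilization of quantum systems under continuous non-demolition measurements,'' arXiv:1906.07403, 2019.

\bibitem{elamvazhuthi} K.~Elamvazhuthi, ``Noise-induced navigation in non-convex domains and compact manifolds,'' arXiv:2610.10949, 2026.

\bibitem{lageman} C.~Lageman, J.~Trumpf, and R.~Mahony, ``Gradient-like observers for invariant dynamics on a Lie group,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~2, 2010.

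\bibitem{fienup} J.~R. Fienup, ``Phase retrieval algorithms: A comparison,'' \emph{Appl. Opt.}, vol.~21, no.~15, 1982.

\bibitem{radjavi} H.~Radjavi and P.~Rosenthal, \emph{Simultaneous Triangularization}. Springer, 2000.

\bibitem{milnor} J.~Milnor, \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.

\end{thebibliography}
\end{document}
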